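# Backbone Concentration in Random CSPs Characterizes Bounded Width, with Applications to the Probability of Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse random constraint satisfaction problems (CSPs) over a finite domain, with Poisson numbers of constraints and of preassigned variables, conditioned on satisfiability. Liu and Zhang observed that concentration of the backbone leads to a first-order PDE for the satisfiability probability. We determine the constraint languages for which the backbone concentrates.

A finite language containing all singletons has bounded width if and only if, in every random model built from its primitively positively definable relations, the backbone concentrates at almost all positive densities.

As applications, **(a)** for every bounded-width model the exponential rate of the satisfiability probability exists at all densities, and at almost all of them it solves the PDE and equals the maximum of an explicit function over the admissible fixed points of a finite-dimensional recursion; **(b)** for $K$-SAT ($K\ge3$) and $q$-COL ($q\ge 3$) with preassigned variables, concentration fails on a set of densities of positive measure.

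## 1. Introduction

An over-constrained random CSP is satisfiable with exponentially small probability. The exponent measures how many satisfiable instances there are. It is tied to the *backbone*, the variables that take the same value in all solutions: a new clause destroys a satisfiable formula exactly when the backbone falsifies all its literals.

Monasson et al. [18] proposed that the behaviour of the backbone reflects computational complexity. The order of the phase transition does not capture this. The NP-complete problem 1-in-$K$ SAT has a 2-SAT-like transition [1], while the tractable Horn-SAT can have a discontinuous one [19].

Liu and Zhang [16] took a different route. They preassign a linear number of variables and regard the satisfiability probability as a function of two densities. If the backbone of the instance *conditioned on satisfiability* is concentrated, both partial derivatives of the exponent are functions of one number, and a PDE follows. They write down such equations for $K$-SAT, XORSAT, colouring and other problems. Their argument for concentration assumes that certain conditional moments of the backbone increments are smooth, so it does not decide for which problems the equations hold.

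We show that the answer is a class from worst-case complexity. A language has *bounded width* [12] if a fixed level of local consistency checking decides all its instances. Examples are 2-SAT, 2-COL, Horn-SAT, and every language with a near-unanimity or semilattice polymorphism. Barto and Kozik [6] proved that these are exactly the languages that cannot simulate linear equations. They are also exactly the languages for which the backbone concentrates almost everywhere in every random model.

## 2. Motivation and Notation

### 2.1. The model

Let $D$ be a finite set and $\Gamma$ a finite set of relations on $D$. Since variables may be preassigned, we assume throughout that $\Gamma$ contains all singletons.

A *polymorphism* is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. Polymorphisms are then idempotent: $p(a,\dots,a)=a$. A relation is *invariant* if all polymorphisms preserve it. Equivalently, it is definable from $\Gamma$ and equality by conjunction and existential quantification. Let $\mathcal L$ be the family of nonempty invariant subsets of $D$.

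A *model* is a finite set $\mathcal R\supseteq\mathcal L$ of nonempty invariant relations. Write $k_R$ for the arity of $R$. Given $\lambda\in[0,\infty)^{\mathcal R}$, impose each $R$ on each tuple of $k_R$ distinct variables from $\{1,\dots,N\}$ an independent $\mathrm{Poisson}(\lambda_RN^{1-k_R})$ number of times. Put
$$P_N(\lambda)=\Pr(\text{SAT}),\qquad f_N(\lambda)=\frac1N\ln P_N(\lambda),\qquad \kappa=\sum_Rk_R\lambda_R .$$
Unary constraints are called *pins*, and we write $x_B=\lambda_B$ for $B\in\mathcal L$. The notation $\lambda>0$ means that every coordinate is positive.

From now on $F$ is the random instance **conditioned on satisfiability**. Let $L_v\in\mathcal L$ be the set of values that $v$ takes in solutions of $F$, and let $\mu_F$ be the empirical law of the sets $L_v$. For a law $\mu$ on $\mathcal L$ define
$$u_B(\mu)=\mu\{S:S\cap B=\emptyset\},\qquad H_R(\mu)=\Pr\big(R\cap(S_1\times\dots\times S_{k_R})=\emptyset\big),$$
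where the $S_i$ are independent with law $\mu$. The *backbone* of $F$ is the vector $u(\mu_F)=(u_B(\mu_F))_{B\in\mathcal L}$. Its *size* is $U=\sum_Bu_B(\mu_F)$. On the Boolean domain, $U$ is the usual fraction of frozen variables.

Given the sets $S_j$ for $j\ne i$, the *warning* of $R$ at position $i$ is
$$W=\{r_i: r\in R,\ r_j\in S_j\text{ for all }j\ne i\}\in\mathcal L\cup\{\emptyset\}.$$
The event defining $H_R$ is $S_i\cap W=\emptyset$. Replacing one coordinate at a time shows that $H_R(\mu)$ depends only on $u(\mu)$. Hence $H_R(\mu)=h_R(u(\mu))$ for a polynomial $h_R$. The general form of the equations of [16] is the **backbone PDE**
$$\frac{\partial f}{\partial\lambda_R}+h_R(-\nabla_xf)=0,\qquad R\in\mathcal R. \tag{2.1}$$

### 2.2. Fixed points

Take a new variable. For each $R$ and each position, place it at that position in $\mathrm{Poisson}(\lambda_R)$ constraints, whose other variables carry independent sets with law $\mu$. Let $I$ be the intersection of $D$ and all the warnings it receives, and let $Z(\mu)=\Pr(I\neq\emptyset)\ge e^{-\kappa}$. Call $\mu$ a *fixed point* if
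$$\mu(S)=\Pr(I=S)/Z(\mu)\quad\text{for all }S\in\mathcal L. \tag{2.2}$$
Define
$$\Phi(\lambda,\mu)=\ln Z(\mu)+\sum_R(k_R-1)\lambda_RH_R(\mu). \tag{2.3}$$
There may be several fixed points, like the sheets of the folded surfaces in [16], so a selection rule is needed.

### 2.3. Admissible fixed points

A *listed instance* assigns a list in $\mathcal L$ to each variable and restricts each constraint to the lists. It is *arc-consistent* if every restricted constraint projects onto the list of each of its variables. A *round* deletes from each list the values not supported by some constraint at that variable. The limit of repeated rounds is the *closure*, the largest arc-consistent system of sublists.

A *path* is a non-backtracking walk $v_0,c_1,v_1,\dots,c_\ell,v_\ell$, with $\ell\ge1$, in the variable–constraint incidence graph. Its *relation* is the composition of the projections of the restricted constraints $c_i$ to $(v_{i-1},v_i)$. The path is *full* if this relation is the product of the two end lists. In an arc-consistent instance, a path with a full subpath is full. An arc-consistent listed tree is *stable* if every infinite ray has a full initial segment.

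A fixed point $\mu$ defines a random tree $T_\mu$. Run the experiment of §2.2 at the root, conditioned on $I\ne\emptyset$. Each child carries a set $S$, its *cavity list*. Run the experiment at that child conditioned on $I=S$, and continue recursively. The lists $L_v$ of $T_\mu$ are the closure of the cavity lists, with $I$ at the root. Cavity lists are supported from below, so this closure is computed by one pass down from the root.

Now *mark* each variable independently with probability $t$. Give the list $L_v$ to marked variables and $D$ to all others, and let $L^t\supseteq L$ be the closure. The tree is *reachable* if $L^t=L$ almost surely for every $t>0$.

A fixed point $\mu$ is **admissible** if $T_\mu$ is almost surely stable and reachable.

## 3. Contributions of this paper

**Theorem 3.1 (Backbone dichotomy).** *The following are equivalent.*

1. *$\Gamma$ has bounded width.*
2. *In every model, for almost every $\lambda>0$, we have $\operatorname{Var}u_B(\mu_F)\to0$ for all $B\in\mathcal L$.*

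*If they fail, there are a model and a compact set $\Lambda\subset(0,\infty)^{\mathcal R}$ with $\liminf_N\int_\Lambda\operatorname{Var}U\,d\lambda>0$.*

**Theorem 3.2 (Exact solution).** *Let $\Gamma$ have bounded width. In every model, $f_N$ converges locally uniformly on $[0,\infty)^{\mathcal R}$ to a Lipschitz function $f$. At each $\lambda>0$ where $f$ is differentiable, and hence almost everywhere, (2.1) holds and*
$$f(\lambda)=\max\{\Phi(\lambda,\mu):\mu\text{ an admissible fixed point}\}.$$
*At such $\lambda$, the backbone converges in probability to $-\nabla_xf(\lambda)$, which equals $u(\mu)$ for some maximizer $\mu$.*

**Theorem 3.3 ($K$-SAT and $q$-COL).** *Consider $K$-SAT with $K\ge3$, or $q$-COL with $q\ge3$. Give each type of pin intensity $x$ and each other relation intensity $z$. There is $z_1$ such that, for all small $\varepsilon>0$,*
$$\liminf_{N\to\infty}\int_\varepsilon^{2\varepsilon}\!\!\int_\varepsilon^{z_1}\operatorname{Var}U\,dz\,dx>0. \tag{3.1}$$
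*For $K$-SAT, every subsequential limit $f$ of $f_N$ violates the $K$-SAT PDE $f_z+(-f_x)^K=0$ on a subset of this rectangle of positive measure.*

**Remarks.**

- By continuity, Theorem 3.2 determines $f$ at every $\lambda\ge0$, including models without pins. By compactness, $f(\lambda)=\Phi(\lambda,\mu)$ for some fixed point $\mu$ at every such $\lambda$.
- Thresholds for general random CSPs were studied by Molloy [17]. Large deviations were treated by the non-rigorous cavity method in [21]. For 2-SAT, the order of the exponent near the threshold is in [7], exact enumeration in [11], and the limiting law inside the critical window in [20]. We know of no earlier determination of the exponent for general bounded-width languages.
- We use Poisson numbers of constraints, whereas [16] fixes their numbers. We prove concentration in probability and do not claim the sub-Gaussian tails asserted there. No result of [16] is used.

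### Organization of the rest of the paper

- Section 4 collects the consequences of bounded width.
- Section 5: Lemmas 4.1 and 4.3 ⇒ Proposition 5.2 (stability and independence). Lemma 5.1 turns independence into concentration.
- Section 6: Propositions 5.3, 6.1 and 6.2 ⇒ Theorem 3.2.
- Section 7 gives examples, proves Theorem 3.3 and completes Theorem 3.1.

## 4. Languages of Bounded Width

### 4.1. Introduction

An *algebra* here is an invariant set, or a finite product, subalgebra or quotient of algebras, with the polymorphisms as operations. A nonempty subalgebra $B\subseteq S$ *absorbs* $S$ if some polymorphism takes values in $B$ whenever its arguments lie in $S$ and all but one lie in $B$.

A binary relation is *subdirect* if both projections are onto. It is *linked* if, in addition, its bipartite graph is connected. The components of a subdirect invariant relation induce a congruence on each side, the *link congruence*. Write $B+E$ for the image of $B$ under $E$, and $B-E$ for its preimage.

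An arc-consistent instance is *cycle-consistent* if the relation of every closed path contains the diagonal. Backtracking only enlarges a relation, so the same then holds for all closed walks.

We use four published results. The first three assume bounded width.

**(A1)** Every finite cycle-consistent listed instance with invariant constraints has a solution [13, Theorem 3.3 and §5.1].

**(A2)** If a proper subalgebra of $A\times A'$ is linked, then $A$ or $A'$ has a proper absorbing subalgebra. Absorption is transitive [5, Theorem 2.3 and Proposition 2.4].

**(A3)** There are polymorphisms $g_3,g_4$ of arities 3 and 4 such that, for all $a,b$, the seven values obtained by putting $a$ in one argument of $g_3$ or $g_4$ and $b$ in the others coincide [6, 14].

**(A4)** If $\Gamma$ does not have bounded width, some $S\in\mathcal L$ has a quotient $A$ with $|A|\ge2$ whose only nonempty proper subalgebras are singletons, and which carries an abelian group structure making all polymorphisms affine [6, 22, 23]. See also [15].

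### 4.2. Patching and pruning

Assume bounded width for the rest of this section. Non-full paths play the role of the forcing paths of Chan and Molloy [9].

Let $\mathcal N_r(v)$ consist of $v$, the constraints containing a variable at distance less than $r$ from $v$, and their variables. Local convergence means convergence in law of these listed balls around a uniformly random variable.

Call $v$ *$(s,r)$-insulated* if $\mathcal N_r(v)$ is a tree and, for some $s<s'<r$, all outward paths from depth $s$ to depth $s'$, and from depth $s'$ to depth $r$, are full. In a stable locally finite tree, König's lemma shows that each variable starts only finitely many non-full paths. So for each $s$, the root is $(s,r)$-insulated for all large $r$.

**Lemma 4.1 (Patching).** *In a cycle-consistent instance, let $v_1,\dots,v_j$ be $(s,r)$-insulated, with disjoint balls $\mathcal N_r(v_i)$. Then any solutions of the listed balls $\mathcal N_s(v_i)$ extend simultaneously to a solution of the instance.*

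*Proof.* Consider the solutions of the listed tree $\mathcal N_{s'}(v_i)$ that extend the prescribed solution. They exist by arc-consistency. Replace the lists in this tree by the projections of these solutions. Fullness shows that the lists at depth $s'$ do not change, so the whole instance remains arc-consistent.

A closed path that avoids the constraints of all the trees $\mathcal N_{s'}(v_i)$ keeps its relation. A closed path that uses a constraint of $\mathcal N_{s'}(v_i)$ cannot stay in the tree $\mathcal N_r(v_i)$. It therefore traverses, in one direction or the other, an outward path from depth $s'$ to depth $r$. That subpath is unchanged and full, so the closed path is full. Apply (A1). ∎

**Lemma 4.2 (Pruning).** *Suppose random listed instances converge locally to a stable tree and have uniformly integrable degrees. Then deleting $o(N)$ constraints in expectation makes them cycle-consistent without changing the local limit.*

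*Proof.* Let $r=r_N\to\infty$ slowly. For all but $o(N)$ variables $v$ in expectation, $\mathcal N_r(v)$ is an arc-consistent tree and every path of length $r$ from $v$ is full. Delete all constraints at the other variables. The remainder is arc-consistent. Every remaining closed path is longer than $r$, hence full. Ball sizes are tight, so a ball of fixed radius around a random variable avoids the deleted constraints with high probability. ∎

### 4.3. Pivotal pins

Call an invariant subdirect relation $E\subsetneq S^2$ *repeatable* if $E\circ E=E$. On a ray witnessing instability no subpath is full, so the infinite Ramsey theorem gives the following.

**(R)** *Suppose an arc-consistent tree is not stable, and colour its variables with finitely many colours. Then some ray contains variables $v_1,v_2,\dots$ of one colour and one list $S$ such that all paths from $v_i$ to $v_j$, $i<j$, have the same repeatable relation $E$.*

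The next lemma is the key algebraic fact. In at least one of its two directions, a repeatable relation cannot make many pins pivotal at once.

**Lemma 4.3.** *Let $E\subsetneq S^2$ be repeatable. After possibly replacing $E$ by $E^{-1}$, there are $B\in\mathcal L$ with $B\subsetneq S$ and an integer $m$ such that no invariant $Q\subseteq S^{m+1}$ has all its slices*
$$Q_j=\{(a_j,a):(a_1,\dots,a_m,a)\in Q,\ a_i\in B\text{ for all }i\ne j\},\qquad 1\le j\le m,$$
*subdirect in $S^2$ and contained in $E$.*

*Proof.* See Appendix A. ∎

## 5. Backbone Concentration

### 5.1. The conditioned instance

This subsection applies to every language. Satisfiability is a decreasing event. By Harris's inequality, increasing functions of $F$ have at most their unconditioned expectation. Thus balls in $F$ have bounded moments and are trees with high probability. Subsequential local limits exist and obey the mass transport principle [3].

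Let $M_R$ count the $R$-constraints, and let $c_R$ be an independent uniformly random $R$-constraint. If $\rho_c$ denotes the Poisson mean of a possible constraint $c$, the Mecke formula gives, for $g\ge0$,
$$\mathbb E\sum_{c\in F}g(c,F-c)=\sum_c\rho_c\,\mathbb E\big[g(c,F)\mathbf 1\{F+c\text{ SAT}\}\big]. \tag{5.1}$$

Direct differentiation gives $-1\le\partial_Rf_N\le0$, so every subsequence of $(f_N)$ has a locally uniformly convergent subsequence. It also gives
$$\partial_R\partial_{R'}\ln P_N=\frac{\operatorname{Cov}(M_R,M_{R'})-\mathbf 1\{R=R'\}\,\mathbb EM_R}{\lambda_R\lambda_{R'}}.$$
Since $\mathbb EM_R\le\lambda_RN$,
$$f_N(\lambda)+\sum_R\lambda_R\ln\lambda_R\quad\text{is convex.} \tag{5.2}$$

Let $P_N^\delta$ be the unconditioned probability that deleting at most $\delta N$ constraints makes the instance satisfiable. Delete each constraint independently with probability $\delta$ and use the Lipschitz bound. This gives
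$$P_N(\lambda)\ge e^{-\delta\kappa N}P_N((1-\delta)\lambda)\ge e^{-\delta\kappa N}\delta^{\delta N}P^\delta_N(\lambda). \tag{5.3}$$

For a vector $e\ge0$ put $G_e=\sum_Re_R\Pr(F+c_R\text{ UNSAT}\mid F)$. If $e$ is supported on pins, then $G_e=\sum_Be_Bu_B(\mu_F)$.

**Lemma 5.1 (Variance identity).** *Suppose $f_N\to f$ along a subsequence, and $f$ has a two-sided derivative $\partial_ef$ at $\lambda>0$. Along that subsequence, $\mathbb EG_e\to-\partial_ef(\lambda)$ and*
$$\operatorname{Var}G_e=\sum_{R,R'}e_Re_{R'}\Pr\big(F+c_R\text{ and }F+c'_{R'}\text{ SAT},\ F+c_R+c'_{R'}\text{ UNSAT}\big)+o(1),$$
*where $c_R$ and $c'_{R'}$ are independent.*

*Proof.* Let $X=\sum_Re_RM_R/(\lambda_RN)$ and $\lambda'_R=\lambda_R\exp(\theta e_R/\lambda_R)$. Then
$$\frac1N\ln\mathbb Ee^{\theta NX}\to\sum_R(\lambda'_R-\lambda_R)+f(\lambda')-f(\lambda).$$
The right side has derivative $\sum_Re_R+\partial_ef$ at $\theta=0$. By the exponential Markov inequality and the bounded moments, $X$ converges to this constant in $L^2$.

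Applying (5.1) once and twice gives, up to $O(1/N)$,
$$\mathbb EX=\sum_Re_R-\mathbb EG_e,\qquad \mathbb EX^2=\sum_{R,R'}e_Re_{R'}\Pr(F+c_R+c'_{R'}\text{ SAT}).$$
Also, $\mathbb E(\sum_Re_R-G_e)^2$ is the same double sum with the event that $F+c_R$ and $F+c'_{R'}$ are each satisfiable. Subtract, and use $\operatorname{Var}X\to0$. ∎

So concentration is equivalent to the absence of conflicts between two random constraints. We need a stronger form of this property.

**$(I_s)$** *For each fixed $j$ and independent uniform variables $v_1,\dots,v_j$, with high probability the balls $\mathcal N_s(v_i)$ are disjoint and any solutions of these listed balls extend simultaneously to a solution of $F$.*

For linear equations, a property like $(I_0)$ can be enforced by a pinning perturbation [10]. Here the pins are themselves biased by the conditioning, and $(I_0)$ can fail even for linear equations (§7.2).

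### 5.2. Stability

**Proposition 5.2.** *Let $\Gamma$ have bounded width and let $\lambda>0$. Every subsequential local limit of $F$, with the lists $L_v$, is almost surely stable. Consequently $(I_s)$ holds for all $s$.*

*Proof.* Fix a repeatable $E\subsetneq S^2$, oriented as in Lemma 4.3, and take $B$ and $m$ from that lemma. For $w\ne v$, write $w\to v$ in a satisfiable instance if its solutions project on $(w,v)$ to a subdirect subset of $S^2$ contained in $E$. In that case the pin $B$ can be added at $w$ without destroying satisfiability. By (5.1),
$$x_B\,\mathbb E\#\{w:w\to v\text{ in }F\}=\mathbb E\#\{\text{pins }c=(B,w)\text{ of }F:\ w\to v\text{ in }F-c\}.$$

Suppose $m$ pins $c_j=(B,w_j)$ are counted on the right. The $w_j$ are distinct, because $w_j$ takes all values of $S\supsetneq B$ in $F-c_j$. Project the solutions of $F-c_1-\dots-c_m$ to $(w_1,\dots,w_m,v)$ and intersect with $S^{m+1}$. This gives an invariant relation $Q$. Its slice $Q_j$ is exactly the projection of the solutions of $F-c_j$ to $(w_j,v)$. This contradicts Lemma 4.3. Hence
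$$\mathbb E\#\{w:w\to v\}\le m/x_B. \tag{5.4}$$

A path from $w$ to $v$ with relation $E$ implies $w\to v$. So in a local limit, the expected number of paths with relation $E$ that end at the root is finite. By mass transport, the same holds for paths that start at the root, and almost surely both numbers are finite at every variable. There are finitely many $E$, so (R) gives stability.

The lists $L_v$ are cycle-consistent, since each listed value occurs in a solution. For large $r$, random variables are $(s,r)$-insulated and far apart with probability close to one. Lemma 4.1 now gives $(I_s)$. ∎

### 5.3. Adding a variable

We follow the scheme of Aizenman, Sims and Starr [2]. Put $d_N=\ln P_N(\lambda)-\ln P_{N-1}(\lambda)$. Let $F^\circ$ be $F$ conditioned on variable $N$ having no constraints. This event has probability at least $e^{-\kappa}$ by Harris's inequality, so high-probability statements pass from $F$ to $F^\circ$.

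**Proposition 5.3.** *For every language, $|d_N|\le\kappa$. If $(I_0)$ holds along a subsequence, every limit law of $\mu_F$ along it is supported on fixed points, and*
$$d_N=\ln\mathbb EZ(\mu_{F^\circ})-\ln\mathbb E\exp\Big(-\sum_R(k_R-1)\lambda_RH_R(\mu_{F^\circ})\Big)+o(1). \tag{5.5}$$
*If all $(I_s)$ hold and $\mu_F$ converges in law to $\mu$, then $F$ converges locally to the mixture of the trees $T_\mu$.*

*Proof.* Let $J$ be an independent, unconditioned sample of the constraints containing variable $N$. Then $F$ has the law of $F^\circ+J$ conditioned on satisfiability.

Let $J'$ consist of independent constraints on the first $N-1$ variables with Poisson means $\lambda_R((N-1)^{1-k_R}-N^{1-k_R})$. Then
$$d_N=\ln\Pr(F^\circ+J\text{ SAT})-\ln\Pr(F^\circ+J'\text{ SAT}).$$
Each of $J,J'$ is empty with probability at least $e^{-\kappa}$, so $|d_N|\le\kappa$. The number of $R$-constraints in $J'$ has mean $(k_R-1)\lambda_R+o(1)$. Both $J$ and $J'$ attach to a tight number of asymptotically independent uniform variables, so $(I_0)$ gives (5.5).

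Let $\nu_s(F)$ be the empirical law of the listed balls of radius $s$. For a law $\nu$ of such balls, define $\mathcal C\nu$ as follows. Run the experiment of §2.2 with independent $\nu$-balls attached at the neighbours, condition on satisfiability, take the closure, and truncate to radius $s$. The map $\mathcal C$ is Lipschitz in total variation.

Apply $(I_s)$ to the neighbours of variable $N$ together with one further random variable. Conditionally on $F^\circ+J$ being satisfiable, this gives two facts, each up to an error tending to zero in probability.

- Given $F^\circ$, the listed ball of variable $N$ has law $\mathcal C\nu_s(F^\circ)$.
- The law $\nu_s(F^\circ+J)$ equals $\nu_s(F^\circ)$.

Fix a listed ball $\tau$ and put $g(F)=\nu_s(F)(\tau)-\mathcal C\nu_s(F)(\tau)$. The two facts imply
$$\mathbb E\Big[g(F)\big(\mathbf 1\{\mathcal N_s(N)\cong\tau\}-\mathcal C\nu_s(F)(\tau)\big)\Big]\to0.$$
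By symmetry of the variables, the left side equals $\mathbb Eg(F)^2$.

For $s=0$ this is (2.2). For $s\ge1$ and arc-consistent trees, $\mathcal C\nu_s$ depends only on the truncation $\nu_{s-1}$, and the balls of $T_\mu$ obey the same recursion. Induction on $s$ identifies the limit. ∎

## 6. Solution of the Backbone PDE

Throughout this section $\Gamma$ has bounded width.

### 6.1. Selection of the fixed point

**Proposition 6.1.** *Suppose $f_N\to f$ along a subsequence, and $f$ is differentiable at $\lambda>0$. Then every limit law of $\mu_F$ along that subsequence is concentrated on admissible fixed points.*

*Proof.* By Propositions 5.2 and 5.3, the corresponding local limit $(T,L)$ is a mixture of stable trees $T_\mu$. Let $o$ be its root. It remains to prove reachability.

**Step 1: $(T,L^t)$ is stable for almost every $t$.** Couple the markings monotonically in $t$. Let $Y$ count the variables whose marking would shrink $L^t_o$. Then
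$$\mathbb E|L_o^t|-\mathbb E|L_o^{t+h}|\ge\mathbb E[1-(1-h)^Y].$$
So $\mathbb EY<\infty$ wherever the monotone function $t\mapsto\mathbb E|L^t_o|$ has a finite derivative. Fix such a $t$. By mass transport, almost surely each list is shrunk by only finitely many single markings, and each single marking shrinks only finitely many lists.

Suppose $(T,L^t)$ is not stable. Apply (R), using $L_v$ as the colour. We obtain $v_1,v_2,\dots$ with $L^t_{v_i}=S$, $L_{v_i}=S_0$ and a repeatable relation $E$. Since $(T,L)$ is stable, $S_0^2\subseteq E$. Since $E\circ E\circ E=E\ne S^2$, either $S_0+E\ne S$ or $S_0-E\ne S$.

In the first case, marking $v_1$ shrinks the list of every later $v_j$. In the second, marking any later $v_j$ shrinks the list of $v_1$. Both are impossible.

**Step 2: $L^t=L$ for such $t$.** Otherwise there is $a\in D$ with
$$u':=\Pr(a\notin L_o^t)<\Pr(a\notin L_o)=-\partial f/\partial x_{\{a\}}, \tag{6.1}$$
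where the equality comes from Lemma 5.1. We show that pins $\{a\}$ can then be added too cheaply.

Mark the variables of $F$ with probability $t$. Start from $L_v$ at marked variables and $D$ elsewhere, and run a slowly growing number of rounds. The resulting listed instances converge locally to $(T,L^t)$. By Lemma 4.2, deleting $o(N)$ constraints leaves a cycle-consistent listed instance $F'$ with the same limit.

Fix $\varepsilon>0$. Call a variable of $F'$ *free* if its list contains $a$, it is $(0,r)$-insulated, and at most $m$ variables lie within distance $2r$ of it. For suitable constants $r$ and $m$, the expected number of non-free variables is at most $(u'+\varepsilon+o(1))N$.

Add $\mathrm{Poisson}(\eta)$ pins $\{a\}$ at every variable. By Harris's inequality, with probability at least
$$e^{-\eta\,\#\{\text{non-free variables}\}}(1-\eta^2)^{mN},$$
all newly pinned variables are free and at mutual distance greater than $2r$. Lemma 4.1 then shows that $F'$ with the new pins is satisfiable.

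Adding these pins to the unconditioned instance gives the model with parameter $\lambda+\eta e_{\{a\}}$, where $e_{\{a\}}$ is a coordinate vector. Jensen's inequality and (5.3) therefore give, for small $\eta$,
$$f(\lambda+\eta e_{\{a\}})\ge f(\lambda)-\eta(u'+\varepsilon)-2m\eta^2.$$
Letting $\eta\to0$ and then $\varepsilon\to0$ contradicts (6.1).

Thus $L^t=L$ for almost every $t$, and by monotonicity for every $t>0$. ∎

**Proposition 6.2.** *If $\lambda>0$ and $\mu$ is admissible, then $\liminf_Nf_N(\lambda)\ge\Phi(\lambda,\mu)$.*

*Proof.* See Appendix B. ∎

### 6.2. Proof of Theorem 3.2

Let $f_-=\liminf_N f_N$. Take any subsequence along which $f_N$ converges. Its limit is differentiable almost everywhere, and $(I_0)$ holds by Proposition 5.2.

By (5.5), $e^{d_N}$ is asymptotically a weighted average of $e^{\Phi(\lambda,\mu_{F^\circ})}$. Limit laws of $\mu_{F^\circ}$ are absolutely continuous with respect to the corresponding limit laws of $\mu_F$. Propositions 6.1 and 6.2 therefore give $\limsup d_N(\lambda)\le f_-(\lambda)$ for almost every $\lambda$, along this subsequence.

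The $d_N$ are locally bounded and the subsequence was arbitrary. So Fatou's lemma gives $\limsup_N\int_\Lambda d_N\le\int_\Lambda f_-$ for every box $\Lambda$, now along the full sequence. Since $f_N$ is the Cesàro mean of the $d_N$, the same bound holds for $\int_\Lambda f_N$. Shrinking $\Lambda$ and using the uniform Lipschitz bound yields $\limsup f_N\le f_-$. Hence $f_N\to f$ locally uniformly.

Let $f$ be differentiable at $\lambda>0$. By $(I_0)$ and Lemma 5.1,
$$H_R(\mu_F)\to-\partial_Rf(\lambda)\quad\text{in probability, for every }R.$$
For pins this says $u(\mu_F)\to-\nabla_xf$. For general $R$ it then gives (2.1).

Finally, $f(\lambda)\le\limsup d_N(\lambda)$. Along a subsequence attaining this limit superior, (5.5) and Proposition 6.1 produce an admissible $\mu$ with $u(\mu)=-\nabla_xf$ and $\Phi(\lambda,\mu)\ge f(\lambda)$. Proposition 6.2 gives the reverse inequality for every admissible $\mu$. ∎

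This also proves (1) ⇒ (2) in Theorem 3.1.

## 7. Applications to Phase Transitions in CSPs

### 7.1. 2-SAT and Horn-SAT

For 2-SAT, give each of the four clause types intensity $y/4$ and each singleton pin intensity $x/2$. Let $2u$ be the frozen fraction. The warnings $\{0\}$ and $\{1\}$ each arrive at rate $\omega=x/2+yu$, and (2.2) and (2.3) become
$$\frac x2+yu=\ln\frac{1-u}{1-2u},\qquad f=yu^2+\ln(2e^{-\omega}-e^{-2\omega}).$$
For $x>0$ the solution $u$ is unique. As $x\to0$ with $y>1$, it tends to the positive root. The conditioned formula has clause density $\hat y=y(1-u^2)$, so in this limit
$$\hat y=\frac{1-u^2}{u}\ln\frac{1-u}{1-2u},\qquad f=-\Big(\frac4{27}+o(1)\Big)(y-1)^3\quad\text{as }y\downarrow1.$$
These are the 2-SAT equation and the constant $4/27$ of [16], with $N\to\infty$ taken first.

For Horn clauses $a\wedge b\to c$ of intensity $z$, with pins $\{0\}$ and $\{1\}$ of intensities $x_0$ and $x_1$, Theorem 3.2 gives $f_z=f_{x_0}^2f_{x_1}$ almost everywhere. The polynomial $h_R$ need not be convex.

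### 7.2. $K$-SAT, $q$-COL and all languages of unbounded width

Let $\mathcal R'=\mathcal R\setminus\mathcal L$, $H=\sum_{R\in\mathcal R'}H_R$ and $\rho=\max_{R\in\mathcal R'}\lambda_R$. Say that a model has a *gap* if there are $\mathcal B\subseteq\mathcal L$ and constants $C,c,k>0$ with the following two properties.

**(G1)** For every $\lambda$ and every fixed point $\mu$, the number $\beta=\mu(\mathcal B)$ satisfies
$$\beta\le\sum_Bx_B+C(\rho+\rho^2)\beta^2,\qquad \beta^k/C\le H(\mu)\le C\beta.$$

**(G2)** For large $N$, every assignment $\sigma$ satisfies $\sum_{R\in\mathcal R'}\Pr(\sigma\text{ violates }c_R)\ge c$.

**Proposition 7.1.** *If a model has a gap, there is $z_1$ such that (3.1) holds for all small $\varepsilon$. It still holds after adding any fixed offset in $[0,\varepsilon]^{\mathcal R}$ to the intensities.*

The reason is that a concentrated backbone would have to jump upwards as $z$ grows, which (5.2) forbids.

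*Proof.* Take $z_1=(1+\ln|D|)/c$. By (G2) and the first moment bound, every subsequential limit has $f\le-1$ at $z=z_1$.

Suppose (3.1) fails. Along a subsequence, $f_N\to f$ and $\operatorname{Var}U\to0$ for almost every $(x,z)$ in the rectangle. Fix such a point at which $f$ is differentiable in $(x,z)$.

We first prove $(I_0)$. Lemma 5.1, with $e$ the indicator of $\mathcal L$, gives it for $j=2$. Let $F_1$ be $F$ with a pin $\{a\}$ added at a random variable. For $0\le g\le1$, (5.1) and the Cauchy–Schwarz inequality give
$$\mathbb E[\mathbf 1\{F_1\text{ SAT}\}g(F_1)]=\frac{\mathbb E[M_{\{a\}}g(F)]}{x_{\{a\}}N}=O\big((\mathbb Eg(F))^{1/2}\big).$$
So the statement for $j$ variables passes from $F$ to $F_1$, whenever $F_1$ is satisfiable. By the case $j=2$, those $j$ variables have the same lists in $F_1$ as in $F$ with high probability. This proves the statement for $j+1$.

Now apply Lemma 5.1 with $e$ the indicator of $\mathcal R'$. Together with $(I_0)$, it gives $H(\mu_F)\to-f_z$ in probability. By Proposition 5.3, $-f_z=H(\mu)$ for some fixed point $\mu$.

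All pin intensities are at most $3\varepsilon$. So (G1) forces either $\beta\le6|\mathcal L|\varepsilon$ or $2C(\rho+\rho^2)\beta\ge1$. Hence, almost everywhere in the rectangle,
$$-f_z\le C'\varepsilon\qquad\text{or}\qquad -f_z\ge b,$$
where $C',b>0$ do not depend on $\varepsilon$. For small $\varepsilon$ we have $C'\varepsilon<b$, and only the first alternative can occur when $z\le2\varepsilon$.

By (5.2), for fixed $x$ the function $-f_z$ is the sum of a continuous function and a nonincreasing one. It cannot cross the gap upwards. Thus for almost every $x$ we have $-f_z\le C'\varepsilon$ almost everywhere on $[\varepsilon,z_1]$, and so $f\ge-O(\varepsilon)$ at $z=z_1$. This contradicts $f\le-1$. ∎

To check the first inequality in (G1), we cover the event $I\in\mathcal B$ by an increasing event of the Poisson experiment. By Harris's inequality, conditioning on $I\ne\emptyset$ does not raise the probability of that increasing event.

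*Proof of Theorem 3.3.* Let $\mathcal B$ consist of the singletons.

In $K$-SAT, a singleton $I$ requires a pin or a clause whose other $K-1\ge2$ lists are singletons. Also $H=\beta^K$, and every tuple violates one clause type.

In $q$-COL, a singleton $I$ requires a pin or two edges to neighbours with singleton lists. Also $\beta^2/q\le H\le\beta$, and every colouring has at least a fraction $1/q-o(1)$ of monochromatic pairs.

Both models therefore have a gap, and (3.1) follows.

For $K$-SAT, Lemma 5.1 gives $-f_x=\lim\mathbb EU$ and $-f_z=\lim\mathbb EU^K$ almost everywhere. If the PDE held almost everywhere in the rectangle, strict convexity of $U\mapsto U^K$ would force $\operatorname{Var}U\to0$ there along the subsequence. This contradicts (3.1). ∎

*Completion of the proof of Theorem 3.1.* Suppose $\Gamma$ does not have bounded width, and let $\pi:S\to A$ be the quotient map from (A4). Idempotent affine operations preserve the relations
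$$R_g=\{(a_1,a_2,a_3)\in S^3:\pi(a_1)+\pi(a_2)+\pi(a_3)=g\},\qquad g\in A,$$
so these relations are invariant. Take $\mathcal R'=\{R_g:g\in A\}$.

Let $\mathcal B$ consist of the lists $L$ with $|\pi(L\cap S)|\le1$. Every other list has $\pi(L\cap S)=A$. A constraint sends the warning $S$ or $\emptyset$ unless both of its other lists lie in $\mathcal B$. Therefore
$$\beta\le\sum_Bx_B+3|A|\rho\beta^2.$$
Three lists in $\mathcal B$ violate some $R_g$, and three lists outside $\mathcal B$ violate none. So $\beta^3\le H\le3|A|\beta$. Every triple of values violates some $R_g$, so the model has a gap.

Apply Proposition 7.1 and integrate over the offsets, using Fatou's lemma. This gives $\liminf_N\int_\Lambda\operatorname{Var}U\,d\lambda>0$ for
$$\Lambda=[\varepsilon,3\varepsilon]^{\mathcal L}\times[\varepsilon,z_1+\varepsilon]^{\mathcal R'}.$$
By dominated convergence, (2) fails. ∎

## Appendix A. Proof of Lemma 4.3

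Case 1 is the standard obstruction to absorption used by Barto and Kazda [4]. Cases 2 and 3 adapt the absorption and rectangularity arguments of Barto and Kozik [5, 6].

**Case 1: some absorbing $B\subseteq S$ has $B+E\ne S$ or $B-E\ne S$.** Orient $E$ so that there is $a\in S\setminus(B+E)$. Then $B\ne S$. Let $p$ be a polymorphism witnessing the absorption, and let $m$ be its arity.

If $Q$ existed, then for each $j$ it would contain a tuple with last coordinate $a$ and with $a_i\in B$ for all $i\ne j$. Applying $p$ to these $m$ tuples gives a tuple of $Q$ in $B^m\times\{a\}$. Since $Q_1\subseteq E$, we get $a\in B+E$, a contradiction.

**Case 2: Case 1 fails and $E$ is linked.** We show that this cannot happen. Let $B$ be a minimal absorbing subalgebra of $S$, witnessed by $p$. By transitivity, $B$ has no proper absorbing subalgebra. Since $B+E=B-E=S$, the relation $E'=E\cap B^2$ is subdirect in $B^2$.

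It is also linked. Given $b,b'\in B$, take a zigzag from $b$ to $b'$ in $E$. Take zigzags of the same length in $E'$ from $b$ to $b$ and from $b'$ to $b'$. Apply $p$ with the first zigzag in argument $i$, the $b'$-zigzag in earlier arguments and the $b$-zigzag in later ones. The result is a zigzag in $E'$. Concatenating over $i$ joins $p(b,\dots,b)=b$ to $p(b',\dots,b')=b'$.

By (A2), $E'=B^2$. Then $E\supseteq E\circ E'\circ E=S^2$, a contradiction.

**Case 3: Case 1 fails and $E$ is not linked.** If $(a,a')\in E$, choose $(a',a'')\in E$. Then $(a,a'')\in E$ as well. So $E$ is contained in its left link congruence, which is proper.

Extend that congruence to a maximal proper congruence $\theta$, and let $A=S/\theta$. This algebra is simple. It has no proper absorbing subalgebra, since the preimage of one would fall under Case 1. Neither does $A^2$, because the first projection and the nonempty fibres of an absorbing subalgebra of $A^2$ all absorb $A$.

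Let $B$ be a $\theta$-class, written $b$ as an element of $A$, and let $m=2$. Suppose $Q$ exists, and let $\bar Q$ be its image in $A^3$. The tuples of $\bar Q$ with second coordinate $b$ are exactly the $(y,b,y)$, $y\in A$. Those with first coordinate $b$ are exactly the $(b,y,y)$. So each binary projection of $\bar Q$ is linked, and hence equals $A^2$ by (A2).

Single out any coordinate, and view $\bar Q$ as a proper subdirect subalgebra of $A^2\times A$. By (A2) it is not linked. By simplicity, its link congruence on $A$ is equality. Thus any two coordinates of $\bar Q$ determine the third.

It follows that $\bar Q$ is the graph of a cancellative operation $\oplus$ with identity $b$, which commutes with all polymorphisms. For $y\in A$, put $s=g_3(y,b,b)=g_4(y,b,b,b)$, using (A3). Then
$$y=g_3(y,y,y)=(s\oplus s)\oplus s,\qquad y=g_4(y,y,y,y)=((s\oplus s)\oplus s)\oplus s=y\oplus s.$$
Cancellation gives $s=b$, and so $y=b$. This contradicts $|A|\ge2$. ∎

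## Appendix B. Proof of Proposition 6.2

We plant the fixed point in a coloured configuration model, in the manner of Bordenave and Caputo [8]. Stability makes the planted instance nearly satisfiable, and reachability prevents overcounting.

In this appendix scopes may repeat variables. Discarding such constraints recovers our model, so a lower bound on $P_N^\delta$ carries over.

**Construction.** Let $\omega(W)$ be the rate of the warning $W$ in §2.2, so that $\sum_W\omega(W)=\kappa$. At the root of $T_\mu$, give each incident constraint the *tag* $\tau=(S,W)$, where $W$ is its warning and $S$ is the intersection of $D$ and the other warnings. Equal warnings receive equal tags. On its support, the vector $d$ of tag counts therefore has probability
$$e^{-\kappa}Z(\mu)^{-1}\prod_\tau\frac{\omega(W)^{d_\tau}}{d_\tau!}.$$
By the Mecke formula and (2.2), its mean is $q_\tau=\mu(S)\omega(W)\mathbf 1\{S\cap W\ne\emptyset\}$.

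For each type $\alpha=(R,S_1,\dots,S_{k_R})$ with $R\cap\prod_iS_i\neq\emptyset$, put $m_\alpha=\lambda_R\prod_i\mu(S_i)$ and create $M_\alpha=\lfloor Nm_\alpha\rfloor$ constraints. Tag position $i$ with $S_i$ and the warning produced by the other sets. Order the $M_R$ constraints of each relation uniformly at random. There are $N_\tau=Nq_\tau+O(1)$ positions with tag $\tau$.

Draw independent copies of $d$ for all but $\lceil N^{2/3}\rceil$ variables. With high probability the number of surplus positions of each tag lies between $0$ and $O(N^{2/3})$. Condition on this, and share the surplus evenly among the remaining variables. Finally, match positions to variables uniformly within each tag.

Give each variable the intersection of its warnings as its list, using $D$ at the exceptional variables. Exploring the matching from a random variable reproduces the recursion of §2.3. So the listed instance converges locally to $T_\mu$, with uniformly integrable degrees.

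**Likelihood ratio.** Each tagged outcome has probability
$$e^{o(N)}\,\frac{\prod_\alpha M_\alpha!}{\prod_RM_R!}\,\big(e^{\kappa}Z(\mu)\big)^{-N}\prod_\tau\frac{\omega(W)^{N_\tau}}{N_\tau!}.$$
The underlying ordered instance has unconditioned probability
$$\prod_Re^{-\lambda_RN}\frac{(\lambda_RN)^{M_R}}{M_R!}N^{-k_RM_R}.$$
Apply Stirling's formula, together with the identities
$$\sum_\alpha m_\alpha\sum_i\ln\mu(S_i)=\sum_\tau q_\tau\ln\mu(S),$$
$$\sum_\alpha m_\alpha=\sum_R\lambda_R(1-H_R),\qquad\sum_\tau q_\tau=\sum_Rk_R\lambda_R(1-H_R).$$
The second probability divided by the first is then, uniformly over outcomes,
$$\exp\big(N\Phi(\lambda,\mu)+o(N)\big). \tag{B.1}$$

**Recovering the tags.** Mark variables with probability $t$. To guess the set $S$ in the tag of an incidence $(v,c)$, delete $c$, start from the planted lists at marked variables and $D$ elsewhere, run $r$ rounds, and read the list at $v$. We claim that the expected number of wrong guesses is an arbitrarily small multiple of $N$, if $t$ is small and then $r$ and $N$ are large.

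It suffices to check this at the root of $T_\mu$. Delete a root constraint $c$ and everything below it. Recompute the lists of the remaining tree $T'$ from its cavity lists, and call them $L'$. The root now has list $S$. By the Mecke formula,
$$\mathbb E\sum_{c\ni o}g(T',L')\le\kappa\,\mathbb Eg(T_\mu)\qquad\text{for all }g\ge0,$$
so $(T',L')$ is almost surely stable and reachable.

For $w$ in $T'$, the list $L_w$ is the image of $L_o$ under the $L'$-relation of the path from $o$ to $w$. By stability, $L$ and $L'$ differ at only finitely many variables. With probability tending to one as $t\to0$, none of these is marked. Reachability then makes the guess correct for large $r$, which proves the claim.

**Counting.** Fix $\delta>0$, and choose $t<\delta/2$ and $r$ so that at most $\delta N/4$ guesses are wrong in expectation. Call a tagged outcome *good* if both of the following hold.

- Deleting at most $\delta N$ constraints makes it satisfiable.
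- Some set of at most $\delta N$ marked variables leads to at most $\delta N$ wrong guesses.

By Lemma 4.2, (A1) and Markov's inequality, the outcome is good with probability at least $1/2$ for large $N$.

An ordered instance has at most $\exp(O(\delta\ln(1/\delta))N)$ good taggings. Indeed, a good tagging is determined by the marked variables, their lists and the corrections to the wrong guesses, because the sets $S$ determine the warnings. By (B.1),
$$P_N^\delta(\lambda)\ge\exp\big(N\Phi(\lambda,\mu)-O(\delta\ln(1/\delta))N-o(N)\big).$$
Apply (5.3) and let $\delta\to0$. ∎
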